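# Optimizing Sparse All-Pairs Shortest Paths for Cache Performance: Nearly Tight Bounds for Min-Plus Programs and Relaxation Algorithms

Claude

*Autonomous unpublished manuscript*

Index terms: Cache-Oblivious Algorithms, Shortest Paths, Sparse Graphs, Minimum-Weight Cycle, Data Layout, I/O Lower Bounds

## Abstract

With a cache of $C$ words, the recursive Floyd-Warshall algorithm moves $O(N^2+N^3/\sqrt C)$ words on a graph with $N$ vertices, however few edges it has. On a graph with $E\ge N$ edges, running Dijkstra's algorithm from every source moves about $NE$ words. We show that the benefits of sparsity and of the cache can be combined. Let
$$F=N^2+\min\{NE,\;N^2\sqrt{E/C}\}.$$
We give a randomized cache-oblivious algorithm for all-pairs shortest paths in directed graphs with real weights and no negative cycles. It takes $O(NE\log^3N)$ time and $O((F/B)\log^3N)$ cache misses, where $B\le N$ is the line size and the cache holds a sufficiently large constant number of lines.

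We prove that traffic $F$ is optimal in the worst case, up to polylogarithmic factors, for two classes of algorithms. The first is straight-line min-plus programs, with arbitrary recomputation and one-sided error. The second is adaptive algorithms that relax and compare entries of a distance table. For the first class the bound holds even for computing only the minimum weight of a cycle, provided $C\le E/\mathrm{polylog}\,N$. The lower bounds do not cover algorithms that subtract weights or use fast matrix multiplication.

## 1. Introduction

Moving a word between memory and processor costs far more than adding two words, so the speed of a graph algorithm often depends on its processor-memory traffic. Park, Penner and Prasanna [16] studied this traffic for the two standard approaches to all-pairs shortest paths (APSP). They made the Floyd-Warshall algorithm recursive, which reduces its traffic by a factor of $\sqrt C$, and showed that no implementation of that algorithm does better. They found no way to apply tiling or recursion to Dijkstra's algorithm, and improved its data layout instead. They then determined by experiment the density at which one approach overtakes the other.

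This leaves the underlying question open. How much traffic does APSP need on a graph with $N$ vertices and $E$ edges? Must one choose between exploiting the cache and exploiting sparsity?

We answer these questions, up to polylogarithmic factors, for two classes of algorithms that build path lengths by addition and comparison. Throughout, $N\le E\le N^2$, logarithms are binary, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors polylogarithmic in $N$. The answer is
$$F=N^2+\min\{NE,\;N^2\sqrt{E/C}\},$$
which has three regimes.

| Cache size | Order of $F$ |
|---|---|
| $C\le N^2/E$ | $NE$ |
| $N^2/E\le C\le E$ | $N^2\sqrt{E/C}$ |
| $C\ge E$ | $N^2$ |

**An algorithm.** One randomized cache-oblivious algorithm has traffic $\tilde O(F)$ on every directed graph without negative cycles (Theorems 3.1 and 3.2). In the middle regime, $F$ is smaller than $NE$ by a factor of $\sqrt{EC}/N$, and smaller than $N^3/\sqrt C$ by a factor of $N/\sqrt E$. For example, if $E=N^{3/2}$ and $C=N$, both classical bounds are $N^{5/2}$, while $F=\Theta(N^{9/4})$.

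**A lower bound with recomputation.** Every straight-line min-plus program for APSP, even a randomized one with one-sided error, needs traffic $\tilde\Omega(F)$ in the worst case (Theorem 4.1). The difficulty is that the input has only $E$ words. From $C$ cached edges a program can generate about $C^2$ path lengths without any traffic, so we cannot assume that it loads the distances it uses.

The proof does not rely on the size of the output. It also applies to the minimum weight of a cycle when $C\le E/\mathrm{polylog}\,N$. For $E=O(N)$, such programs therefore need traffic $\tilde\Omega(N^2)$ to compute this single number until the cache is almost as large as the graph. Once the graph fits, $O(N)$ suffices.

**A lower bound with adaptivity.** The bound $\tilde\Omega(F)$ also holds for algorithms that relax entries of one distance table and choose their steps by comparing entries (Theorem 4.2). This covers Dijkstra's algorithm with any comparison-based priority queue, any graph layout and any interleaving of the sources.

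Section 2 reviews earlier work. Section 3 develops the algorithm, Section 4 proves the lower bounds, and Section 5 concludes. Our results are analytical, and we have not tried to minimize the logarithmic factors.

## 2. Related Work

Hong and Kung [12] introduced the method of cutting a computation into segments of bounded traffic, and Frigo et al. [10] introduced cache-oblivious algorithms. The lower bounds for APSP in [16] and in Ballard et al. [3] concern reorderings of particular algorithms. Ours allow the algorithm to choose its operations.

For sparse undirected graphs, Arge, Meyer and Toma [2] and Chowdhury and Ramachandran [7] gave external-memory APSP algorithms. Dhulipala, Giliberti and Li [9] recently solved the undirected single-source problem, for polynomially bounded nonnegative integer weights, with $\tilde O(1+E/B)$ misses. These results make good use of cache lines, but the resulting APSP bounds are no smaller than $NE/B$. A bound of $\tilde O(NE/B)$ for directed graphs also follows by applying the simulation of Chiang et al. [6] to the parallel algorithm of Karczmarz and Sankowski [14]. What is new in our upper bound is the term $N^2\sqrt{E/C}$, attained without knowing $C$ or $B$.

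The closest work is that of Greiner and Jacob [11]. They determined the semiring I/O complexity of one product of a sparse matrix and a dense matrix, which is $F/B$ up to logarithmic factors. We borrow their tile shape, and their use of random graphs without small dense subgraphs. Their lower bound treats the dense matrix as $N^2$ independent inputs, so it does not transfer to a graph with $E$ weights. Solomonik et al. [17] used communication-efficient sparse products for Bellman-Ford searches from many sources. On weighted graphs their cost depends on how often vertices re-enter the frontier.

Several other ingredients are known. Sampling vertices to hit long paths is due to Ullman and Yannakakis [18]. The hierarchy of samples in Section 3.2 is that of Bernstein [5], in the form used in [14]. Multiplying a sparse matrix by a vector through sorting is studied by Bender et al. [4]. The exchange of monomials in Claim 2 is in the style of Jerrum and Snir [13]. The adversary in Claim 3 follows the idea of Karger, Koller and Phillips [15], who proved an $\Omega(NE)$ time bound for path-comparison algorithms.

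Demaine et al. [8] asked why sparse graph problems gain so little from a cache. For sparse diameter they list an upper bound of $\tilde O(N^2/B)$ and a conditional lower bound of about $N^2/(CB)$. Theorem 4.1 shows that, for minimum-weight cycle and min-plus programs, the factor $C$ cannot be saved.

Finally, Alman and Vassilevska Williams [1] solved APSP with polynomially bounded integer weights in $O(N^{2.9995})$ time by algebraic methods. Some restriction on the algorithm is therefore necessary for a lower bound of $\tilde\Omega(F)$.

## 3. Optimization of All-Pairs Shortest Paths

We use the ideal-cache model of [10], with $C$ words in lines of $B$ words. We assume $B\le N$ and $C\ge c_0B$ for a sufficiently large constant $c_0$. A weight or a path length occupies one word. The input is the edge list of a directed graph $G$ with real weights $w$ and no negative cycle. We write $\delta(u,v)$ for distance.

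Add isolated vertices so that $N$ is a power of two. Let $d\ge1$ be the least power of two with $Nd\ge E$, and put
$$t=N/d,\qquad \rho=1+\min\{d,\sqrt{E/C}\}.$$
Then $E\le d^2t\le 2E$ and $F=\Theta(N^2\rho)$.

### 3.1. A Recursive Implementation of the Sweep

A *batch* consists of $d$ sources and a table $X$ with an entry $X[s,v]$ for each source $s$ and vertex $v$. A *sweep* performs
$$X[s,v]\leftarrow\min\{X[s,v],\;X[s,u]+w(u,v)\}$$
once for each source $s$ of the batch and each edge $(u,v)$.

#### 3.1.1. Data Layout

Divide the vertices into $d$ groups of $t$ consecutive vertices. Regard $X$ as a $d\times d$ matrix, indexed by source and group, whose elements are arrays of $t$ words. Store it in Z-Morton order, that is, recursively by quadrants. For each power of two $b\le d$, an aligned $b\times b$ block then occupies $b^2t$ consecutive words.

Give each edge $(u,v)$ the position (group of $u$, group of $v$) in a $d\times d$ grid. Sort the edges by the Z-Morton order of their positions, and number them from $0$.

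The edges may be spread unevenly over the grid, so we cut their array in two ways at once. Two edges belong to the same *chunk of order $b$* if

- they lie in the same aligned $b\times b$ block of the grid, and
- their numbers have the same quotient on division by $b^2t$.

Each condition cuts the array into at most $(d/b)^2$ intervals. Hence there are at most $2(d/b)^2$ chunks of order $b$, each an interval of at most $b^2t$ edges. The whole array is one chunk of order $d$. A chunk of order $b\ge2$ splits into at most seven chunks of order $b/2$, which one scan finds.

```
Sweep(S, R)   // S: b aligned sources, R: a chunk of order b
1. if b = 1, with S = {s}
2.     copy R to a buffer and mergesort it by tail
3.     scan it with row s of X, forming (v, X[s,u] + w(u,v))
4.     mergesort these records by v
5.     scan them with row s of X, keeping the minima
6. else
7.     for each chunk R' of order b/2 in R
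8.         for each half S' of S
9.             Sweep(S', R')
```

Figure 1: The recursive sweep. Lines 3 and 5 each scan one group of $t$ entries. All calls share one buffer of $O(t)$ words.

#### 3.1.2. Analysis

As in [16], it does no harm to use an operand that has already been updated.

**Claim 1:** Suppose that every finite entry $X[s,v]$ is the length of a walk from $s$ to $v$, and call this table $X_0$. After $h$ sweeps every finite entry is still such a length. Moreover, $X[s,v]\le X_0[s,x]+w(P)$ for every walk $P$ from $x$ to $v$ with at most $h$ edges.

*Proof:* Each update extends a walk by one edge, and entries never increase. After a sweep, $X[s,v]$ is thus at most $w(u,v)$ plus the value that $X[s,u]$ had before the sweep, for every edge $(u,v)$. Use induction on $h$. ■

**Lemma 3.1:** A sweep takes $O(dE\log N)$ time and $O((E\rho/B)\log N)$ misses.

*Proof:* There are at most $2(d/b)^3$ calls of order $b$. Apart from its recursive calls, a call scans $O(b^2t)$ words, and if $b=1$ it also sorts $O(t)$ words. Since
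$$\sum_b (d/b)^3\,b^2t=O(d^3t)=O(dE),\tag{1}$$
the time bound follows.

Together with its descendants, a call of order $b$ touches one chunk, two blocks of $X$, the buffer and the stack. These are $O(1)$ contiguous ranges of total size $O(b^2t)$. So there is a constant $\gamma$ such that they fit in the cache whenever $\gamma b^2t\le C$.

Suppose first that $C<\gamma t$. Then $B=O(t)$, so a scan costs $O(b^2t/B)$ misses and a sort costs $O((t/B)\log N)$. By (1) the total is $O((dE/B)\log N)$. Also $\sqrt{E/C}\ge d/\sqrt{2\gamma}$, so $d=O(\rho)$.

Otherwise, let $b\le d$ be the largest power of two with $\gamma b^2t\le C$. Either $b=d$ or $b^2t>C/(4\gamma)$. In both cases $b^2t=\Omega(B)$ and $d/b=O(\rho)$. A call of order $b$ costs $O(b^2t/B)$ misses, including its descendants. These calls cost $O(d^3t/(bB))=O(E\rho/B)$ in all. The scans in calls of higher order add a geometric series with the same bound. ■

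### 3.2. Reducing the Number of Sweeps

A shortest path may have $N-1$ edges, and we cannot afford that many sweeps for every batch. Following [5, 14], we run many sweeps from few sources and few sweeps from many sources.

Let $k=\log t$, and let $H_0$ contain all vertices. For $1\le i\le k$, let $H_i$ be the set obtained by drawing $N/2^i$ vertices independently and uniformly. Thus $|H_k|\le d$. Put $h_i=\lceil 4\cdot2^i\ln N\rceil$.

Each $H_i$ is divided into $N/(2^id)$ batches, padded with dummy rows. We write FWR for the recursive Floyd-Warshall algorithm, which computes all distances from an adjacency matrix [16, Theorem 3.1].

```
APSP(G)
1. for each s in H_k, set X[s,s] = 0 and the rest of row s to infinity
2. run h_k sweeps
3. run FWR on the submatrix with rows and columns H_k
4. for i = k down to 0
5.     j = min(i+1, k)
6.     for G and for the reverse of G, each with a new table
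7.         for each s in H_i
8.             copy the computed distances from s to H_j into row s
9.             set X[s,s] = 0 and the remaining entries to infinity
10.        run h_j sweeps on each batch of H_i
11. return the table of H_0 in G
```

Figure 2: The complete algorithm. For $i=k$, line 8 copies from the result of line 3. For $i<k$, it copies from the table of $H_{i+1}$ for the opposite direction.

**Theorem 3.1:** On a graph without negative cycles, the algorithm never underestimates a distance. With probability at least $1-1/N$, all its outputs are exact.

*Proof:* Every finite entry is the length of a walk, which gives the first statement.

For each pair with $\delta(u,v)<\infty$, fix a shortest path $P_{uv}$ with the fewest edges. It is simple. If it has more than $h_i$ edges, the probability that $H_i$ misses the $h_i$ vertices immediately before $v$ is at most $\exp(-h_i/2^i)\le N^{-4}$. For $i=0$ this probability is zero. With probability at least $1-2kN^{-2}\ge1-1/N$, there is no such miss in $G$ or in its reverse. Assume this.

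Let $u,v\in H_k$. We show, by induction on the number of edges of $P_{uv}$, that the matrix given to FWR has a walk of length $\delta(u,v)$ from $u$ to $v$. If $P_{uv}$ has at most $h_k$ edges, Claim 1 gives $X[u,v]=\delta(u,v)$. Otherwise some interior vertex $x\in H_k$ lies within $h_k$ edges of $v$. Then $X[x,v]=\delta(x,v)$, and the induction hypothesis applies to $P_{ux}$. So line 3 finds all distances within $H_k$.

Now consider level $i$, and suppose that the values copied in line 8 are exact. Let $s\in H_i$. The path $P_{sv}$ either has at most $h_j$ edges, or passes through a vertex of $H_j$ at most $h_j$ edges before $v$. In both cases Claim 1 gives $X[s,v]=\delta(s,v)$ after line 10. The same holds in the reverse graph. Downward induction on $i$ completes the proof. ■

**Theorem 3.2:** The algorithm is cache-oblivious. It takes $O(NE\log^3N)$ time and, for all $B\le N$ and $C\ge c_0B$, incurs $O((F/B)\log^3N)$ misses.

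*Proof:* Level $i$ has $N/(2^id)$ batches in each direction, with $O(2^i\log N)$ sweeps per batch. Including line 2, there are $O((N/d)\log^2N)$ sweeps. Since $NE/d\le N^2$, Lemma 3.1 gives the stated bounds for them.

The tables of level $i$ are initialized by a constant number of scans and mergesorts of $O(N^2/2^i)$ records. Together with the layout of the input and output, this takes $O(N^2\log N)$ time and $O((N^2/B)\log N)$ misses.

FWR makes eight recursive calls on quadrants and takes $O(d^3)=O(NE)$ time. In Z-Morton layout, a call of order $b$ touches three ranges of $b^2$ words. Hence it incurs $O(1+d^2/B+d^3/(B\sqrt C))$ misses in all. This is $O(N^2\rho/B)$, because $d\le N$ and $d\le\sqrt{2E}$. ■

The algorithm never refers to $C$ or $B$, so the bound holds for all these cache parameters at once.

The answer can be certified by one more sweep of each final batch. If no entry changes, Claim 1 shows that all entries are exact. Repeating the algorithm until this happens gives an answer that is always correct, with the same bounds in expectation.

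The minimum weight of a cycle is the minimum of $w(u,v)+\delta(v,u)$ over all edges, so it is obtained within the same bounds.

## 4. Lower Bounds on Processor-Memory Traffic

In this section traffic is counted in words, and $C\ge c_0$. Dividing by $B$ gives lower bounds on misses. An algorithm may be tailored to $C$ and to the unweighted graph. The hard graphs do not depend on $C$.

### 4.1. Min-Plus Programs

A *min-plus program* is a fixed sequence of instructions. Each instruction loads, stores or discards a value, or computes the minimum or the sum of two cached values. The edge weights start in memory, the constants $0$ and $\infty$ are free, and the cache holds at most $C$ values. Each output is written by its own store. The traffic is the number of loads and stores. Any quantity may be recomputed, and intermediate sums need not be lengths of paths.

A *randomized* program is a distribution over programs that does not depend on the weights. We require one-sided error: for all nonnegative weights, no output is ever too small, and all outputs are exact with probability at least $1/2$.

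**Theorem 4.1:** For all sufficiently large $N$ and all $N\le E\le N^2$, there is a directed graph with at most $N$ vertices and at most $E$ edges on which the following hold.

(a) If $C\le E/\log^{29}N$, every randomized min-plus program for the minimum weight of a cycle has expected traffic $\tilde\Omega(F)$.

(b) For every $C$, every randomized min-plus program for APSP has expected traffic $\tilde\Omega(F)$.

The graph is a ring of random layers. We first show that a small set of vertex pairs is unlikely to cut a random cycle of the ring into arcs. We then show that every cycle that a program accounts for is cut in this way by the values entering and leaving a single segment.

#### 4.1.1. The Graph

Let $n=2^\ell$ be large, let $2\le d\le n$, and put $\tau=5\ell$ and $L=6\tau^2$. The graph has layers $V_0,\dots,V_{L-1}$ of $n$ vertices each, indexed modulo $L$. Each $W_i$ is an average of $d$ permutation matrices. There is an edge from $y\in V_i$ to $z\in V_{i+1}$ when $W_i(y,z)>0$. So there are at most $ndL$ edges.

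A *consecutive product* is a matrix $K=W_iW_{i+1}\cdots W_{i+j-1}$ with $1\le j\le L$. It is doubly stochastic. We write $K(S,T)$ for the sum of its entries in $S\times T$.

**Lemma 4.1:** The $W_i$ can be chosen so that every consecutive product $K$ has these properties.

(i) If $|S|,|T|\le s\le n$, then $K(S,T)\le s(6s/n+4\ell/d)$. In particular, every entry is at most $10\ell/d$.

(ii) If $K$ has at least $\tau$ factors, every entry lies in $[1/(2n),\,3/(2n)]$.

*Proof:* Choose all the permutations independently and uniformly.

For (i), fix $i$ and sets with $|S|=|T|=s$. Then $dW_i(S,T)$ is a sum of $ds$ indicators, any $r$ of which all equal $1$ with probability at most $(s/n)^r$. For $r=\lceil 6ds^2/n+4s\ell\rceil$, the sum reaches $r$ with probability at most
$$\binom{ds}{r}\Big(\frac sn\Big)^r\le\Big(\frac{e\,ds^2}{nr}\Big)^r\le2^{-r}\le n^{-4s}.$$
There are at most $n^{2s}$ choices of $S$ and $T$. Hence (i) fails for some $W_i$ with probability at most $2L/n^2$.

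The property passes to every product $K=W_iK'$. Indeed, the vector $K'\mathbf 1_T$ has entries in $[0,1]$ that sum to $|T|$. It is therefore a convex combination of indicator vectors of sets of size $|T|$.

For (ii), let $x$ be a vector with sum zero. A random permutation of $x$ has mean zero, so $\mathbb E\|W_ix\|^2=\|x\|^2/d$. The vector $W_ix$ again has sum zero. Take $x=\mathbf 1_{\{z\}}-\mathbf 1/n$ and a product $K$ of exactly $\tau$ factors. By independence, $\mathbb E\|Kx\|^2\le2^{-\tau}=n^{-5}$.

Thus $\|Kx\|>1/(2n)$ with probability at most $4n^{-3}$. Over all $z$ and all starting layers, the failure probability is at most $4L/n^2$. Further doubly stochastic factors only average the entries. Finally, $6L/n^2<1$ for large $n$. ■

Fix such matrices. A *tour* is a cycle with exactly $L$ edges, so it has one vertex in each layer. An *arc* of a tour is a subpath with at least one edge.

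A *random tour* $(v_0,\dots,v_{L-1})$ is drawn with probability proportional to $\prod_iW_i(v_i,v_{i+1})$. The normalizing constant is the trace of $W_0\cdots W_{L-1}$, which is at least $1/2$ by (ii).

The *free walk* starts at a uniform vertex of a given layer and moves according to the $W_i$. Read backwards, it is a Markov chain with the transposed matrices.

Suppose we delete from a random tour an arc of at least $\tau$ edges, at a fixed position. Summing over the interior vertices of that arc contributes a factor of at most $3/(2n)$. Therefore
$$\Pr_{\text{tour}}[\mathcal E]\le3\Pr_{\text{free walk}}[\mathcal E]\tag{2}$$
for every event $\mathcal E$ that depends only on the remaining path.

#### 4.1.2. Covering Tours by Pairs

Let $\Pi$ be a set of at most $m$ ordered pairs of vertices, where $m\ge1$. We say that $\Pi$ *covers* a tour if the edges of the tour can be partitioned into arcs such that

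- there are at least three arcs,
- each arc has at most $L/2$ edges, and
- the pair (first vertex, last vertex) of each arc is in $\Pi$.

Put
$$\theta=10\ell\left(\frac1d+\sqrt{\frac m{nd}}\right).$$

**Lemma 4.2:** Let $K$ be the consecutive product leading from $V_i$ to a different layer $V_j$. Each pair of $\Pi$ in $V_i\times V_j$ can be labeled *forward* or *backward* so that, for all $y$ and $z$,
$$\sum_{z':\,(y,z')\text{ forward}}K(y,z')\le\theta,\qquad\sum_{y':\,(y',z)\text{ backward}}K(y',z)\le\theta.$$

*Proof:* Give the pair $(y,z)$ mass $K(y,z)$, and let $\alpha=\sqrt{m/(nd)}$. Take nonempty sets $S\subseteq V_i$ and $T\subseteq V_j$, and let $s=\max\{|S|,|T|\}$.

The pairs of $\Pi$ in $S\times T$ have total mass at most $\theta s$. If $s\le\alpha n$, this follows directly from (i). If $s>\alpha n$, the mass is at most $10\ell m/d=10\ell\alpha^2n\le10\ell\alpha s$.

So some vertex of the larger set meets mass at most $\theta$. Label its pairs in $S\times T$ forward if it lies in $S$, and backward if it lies in $T$. Then delete it. Start with $S=V_i$ and $T=V_j$, and repeat until one set is empty. ■

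**Lemma 4.3:** If $L^2\theta\le1/2$, then $\Pi$ covers a random tour with probability at most $10L^6\theta m/n^2$.

*Proof:* Apply Lemma 4.2 to every ordered pair of distinct layers. Call an arc forward or backward if its pair of endpoints is in $\Pi$ and has that label.

In the free walk, the arc at a given position is forward with probability at most $\theta$, conditional on the entire walk up to its first vertex. Likewise, it is backward with probability at most $\theta$, conditional on the entire walk from its last vertex onward.

*Partitions with at least $3\tau$ arcs.* Delete the $\tau$ edges leading from $V_{L-\tau}$ to $V_0$. At least $2\tau$ arcs remain intact, and $\tau$ of these have the same label. Their positions can be chosen in at most $L^{2\tau}$ ways. By (2), a partition of this kind exists with probability at most
$$2\cdot3\,(L^2\theta)^\tau\le6n^{-5}.$$

*Partitions with fewer than $3\tau$ arcs.* Call an arc long if it has at least $\tau$ edges. The other arcs have fewer than $3\tau^2=L/2$ edges in total. No arc has more than $L/2$ edges, so at least two arcs are long. Choose two long arcs and any third arc $J$. Name the long ones $A$ and $A'$ so that $A,J,A'$ occur in this cyclic order. There are at most $L^6$ choices for their positions. Fix one.

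Suppose $J$ is forward. Delete $A'$, so that $A$ precedes $J$ in the remaining path. By (ii), the free walk has the endpoints of $A$ in $\Pi$ with probability at most $3m/(2n^2)$. Conditional on this, $J$ is forward with probability at most $\theta$. By (2), the tour has both properties with probability at most $9\theta m/(2n^2)$.

If $J$ is backward, delete $A$ and read the walk backwards. Now $A'$ is met before $J$, and the same bound follows.

The total is at most $6n^{-5}+9L^6\theta m/n^2$. Since $\theta\ge10/n$, this proves the lemma. ■

#### 4.1.3. From Programs to Covers

Fix a program whose output is never below the minimum weight of a cycle. A *value* is an input, a constant, or the result of one arithmetic instruction. Loads and stores only move values.

Each value has a set of *monomials*, which are multisets of edges.

- An input has its own edge as its only monomial.
- The constant $0$ has the empty monomial, and $\infty$ has none.
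- A minimum has the monomials of both operands.
- A sum has every multiset sum of one monomial from each operand.

A value equals the least weight of its monomials. Each monomial has a *derivation tree*, in which a sum has two children and a minimum has one. Every node of the tree carries a value and one of that value's monomials.

Every monomial of the output contains a cycle. Otherwise, weight $0$ on its edges and $1$ elsewhere would make the output too small. So every output monomial has size at least $L$, and those of size $L$ are tours. We say that the program *produces* these tours.

For a monomial $\mu$, let $\partial\mu$ be the vector of in-degrees minus out-degrees.

**Claim 2:** If a value carries $\mu$ and $\mu'$ in derivation trees of produced tours, then $\partial\mu=\partial\mu'$.

*Proof:* Write the two tours as $\mu+\nu$ and $\mu'+\nu'$. Exchanging subtrees shows that $\mu'+\nu$ and $\mu+\nu'$ are also output monomials. Their sizes are at least $L$ and add up to $2L$, so both are tours. Hence $\partial(\mu'+\nu)=0=\partial(\mu+\nu)$. ■

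A proper subset $\mu$ of the edges of a tour consists of at most $L/2$ maximal arcs, which are vertex-disjoint. The vector $\partial\mu$ marks their first and last vertices, and the cyclic order of the layers pairs these up. By Claim 2, this set of pairs depends only on the value $g$ that carries $\mu$. Call it $\pi(g)$. Let $\pi(g)$ be empty if $\partial\mu=0$, or if $g$ occurs in no derivation of a produced tour.

Now partition the arithmetic instructions into classes in any way. The *interface* of a class consists of

- the inputs and computed values that it uses but does not compute, and
- the values it computes that are output or used by another class.

Its *pair set* consists of the pairs in $\pi(g)$ and their reversals, for all $g$ in the interface. This is at most $L$ pairs per interface value.

**Lemma 4.4:** Every produced tour is covered by the pair set of some class.

*Proof:* Take a derivation tree of the tour $P$. Mark the root, the leaves, and every node computed in a different class from its parent. Call a node *large* if its monomial contains $L/2$ consecutive edges of $P$. The root is large and the leaves are not.

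Choose a large marked node $x$ with no large marked node below it, and consider the class that computes it. Let $y_1,\dots,y_r$ be the nearest marked descendants of $x$. Their monomials partition that of $x$, and none of them is large. Apart from constants, the values at $x,y_1,\dots,y_r$ all lie in the interface of the class.

If $x$ carries all of $P$, the maximal arcs of the $y_i$ partition $P$. Each has fewer than $L/2$ edges, so there are at least three, and $P$ is covered.

Otherwise the monomial of $x$ has a maximal arc $J$ with at least $L/2$ edges. It is partitioned by at least two maximal arcs of the $y_i$. The rest of $P$ is one arc with at most $L/2$ edges. Its pair of endpoints is the reversal of that of $J$, and so belongs to the pair set. Again $P$ is covered. ■

*Proof of Theorem 4.1:* Put $\Lambda=\log N$. Let $n$ be the largest power of two not exceeding $N/\Lambda^8$, and let $d=\min\{n,\lfloor E/(nL)\rfloor\}$. For large $N$, the graph has at most $N$ vertices and $E$ edges, and
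$$L=O(\Lambda^2),\qquad d=\Omega(\Lambda^6),\qquad nd\ge E/(4\Lambda^{16}).$$

(a) Take $m=3CL$. Since $C\le E/\Lambda^{29}$, we have $\theta=O(\Lambda^{-9/2})$. So $L^2\theta\le1/2$ for large $N$.

Give a tour $P$ weight $1$ on each of its edges, and give all other edges weight $L+1$. The correct output is $L$. An output monomial of weight $L$ must be $P$ itself. Hence a randomized program produces each tour with probability at least $1/2$.

Cut a program with traffic $Q$ into at most $Q/C+1$ segments with at most $C$ transfers each, and use the segments as classes. An interface value is transferred during the segment, or is cached at its start or its end. So each interface has at most $3C$ values, and each pair set has at most $m$ pairs.

Apply Lemmas 4.3 and 4.4, and average over both the program and a random tour. This gives
$$\frac12\le\Big(\frac{\mathbb EQ}{C}+1\Big)\frac{30L^7\theta C}{n^2}.\tag{3}$$
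Thus $\mathbb EQ+C\ge n^2/(60L^7\theta)$. The right side is at least $n^2/(30L^5)=\Omega(N^2/\Lambda^{26})$, which exceeds $2C$ for large $N$. Therefore
$$\mathbb EQ=\tilde\Omega(n^2/\theta)=\tilde\Omega\big(N^2\min\{E/N,\sqrt{E/C}\}\big)=\tilde\Omega(F).$$

(b) An APSP program stores at least $n^2$ outputs. If $C>E/\Lambda^{29}$, then $F=\tilde O(N^2)$ and this suffices. Otherwise, extend the program to compute the minimum of $w(u,v)+\delta(v,u)$ over all edges. This adds $O(ndL)=O(n^2L)$ transfers, so it multiplies the traffic by at most $O(L)$. Now apply (a). ■

Since Lemma 4.4 allows arbitrary classes, it also applies to distributed memory.

**Corollary 4.1:** Suppose that $p$ processors with private memories execute a randomized min-plus program for the minimum weight of a cycle in this graph. Suppose also that each processor initially holds, sends and receives at most $M$ values in total. Then
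$$M=\tilde\Omega\big(\min\{E,\;NE/p,\;(N^4E/p^2)^{1/3}\}\big).$$

*Proof:* We may assume $M\le E/\Lambda^{29}$. Use the processors as classes. Each interface has at most $M+1\le3M$ values. The argument for (3), with $p$ classes and $M$ in place of $C$, gives $pM(N/E+\sqrt{M/E})=\tilde\Omega(N^2)$. One of the two terms on the left is at least half of their sum. ■

### 4.2. Relaxation Algorithms

A *relaxation algorithm* keeps one cell $D[u,v]$ for each ordered pair of vertices. Initially the cell holds $0$ if $u=v$, the weight $w(u,v)$ if $(u,v)$ is an edge, and $\infty$ otherwise. The algorithm accesses the weights through two operations.

- It may compare any two cells at no cost, whether or not they are cached.
- It may *relax* a triple $(u,x,v)$ when $D[u,x]$, $D[x,v]$ and $D[u,v]$ are all cached. It learns how $D[u,x]+D[x,v]$ compares with $D[u,v]$, and the smaller value is kept in $D[u,v]$.

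Each step may depend on all earlier outcomes and on random choices, and all bookkeeping is free. The cache starts empty and holds $C$ cells. The traffic is the number of cells loaded. For all positive weights, $D$ must end as the distance matrix with probability at least $1/2$.

**Theorem 4.2:** For all sufficiently large $N$ and all $N\le E\le N^2$, there is a positively weighted directed graph with at most $N$ vertices and at most $E$ edges on which, for every $C$, every relaxation algorithm has expected traffic $\tilde\Omega(F)$.

#### 4.2.1. The Graph

Let $n=2^\ell$ be the largest power of two not exceeding $N/(4\log N)$. Let $d$ be the largest power of two not exceeding $\min\{n,E/(4n)\}$. Write $n/d=2^k$.

Take $d$ disjoint butterflies, numbered $\beta=1,\dots,d$. Each has levels $0,\dots,k$, and the vertices of a level are labeled by $k$-bit strings. An edge from level $j-1$ to level $j$ either keeps the label or flips bit $j$.

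Add a set $A$ of $n$ sources and a set $Z$ of $n$ sinks. Each $a\in A$ has one edge into butterfly $\beta$, to the vertex $f_\beta(a)$ of level $0$. Each $z\in Z$ has one edge from butterfly $\beta$, from the vertex $g_\beta(z)$ of level $k$. The maps $f_\beta$ and $g_\beta$ are chosen in Lemma 4.5.

The graph is acyclic, with $n(k+3)\le N$ vertices and $2nd+2nk\le E$ edges. There are exactly $d$ paths from any $a\in A$ to any $z\in Z$, one through each butterfly. We call these *full paths*. Any other pair of vertices is joined by at most one path.

Number the vertices topologically, and set
$$w(u,v)=4d\,(2^v-2^u)+\varepsilon(u,v).$$
Here $\varepsilon=\beta$ on the edges from $A$ into butterfly $\beta$, and $\varepsilon=0$ elsewhere.

At any time, each finite cell holds the length of a definite path. A relaxation of $(u,x,v)$ *forms* the concatenation of the paths held in $D[u,x]$ and $D[x,v]$.

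#### 4.2.2. Analysis

**Claim 3:** On the weights $w$, each full path is formed with probability at least $1/2$.

*Proof:* Let $P$ be a full path from $a$ to $z$. Define positive weights $w_P$ by two changes to $\varepsilon$. On the edge from $a$ into each butterfly $\beta$, replace $\beta$ by $\beta/(4d)$. On the last edge of $P$, replace $0$ by $-1/2$.

Under either weighting, the sum of $\varepsilon$ along any path lies in $[-1/2,d]$. The numbers $2^v-2^u$ with $u<v$ are distinct positive integers. So comparisons between paths with different pairs of endpoints have the same outcomes under $w$ and $w_P$.

Distinct paths with the same endpoints are full. If neither is $P$, both weightings order them strictly by butterfly number. Under $w_P$, however, $P$ is the unique shortest path from $a$ to $z$.

Fix the random choices. If the run on $w$ never forms $P$, then by induction the run on $w_P$ sees the same outcomes and keeps the same paths in its cells. That run ends with a wrong value in $D[a,z]$. This has probability at most $1/2$. ■

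Call $(a,x,z)$ a *useful triple* if $x$ is an interior vertex of a full path from $a$ to $z$. A useful triple determines that path. A full path is first formed by relaxing one of its useful triples.

**Lemma 4.5:** The maps $f_\beta,g_\beta$ can be chosen so that, for every $m$, any set of $m$ cells contains all three cells of at most
$$(k+1)\,m\,\big(6\ell+12\sqrt{md/n}\big)$$
useful triples.

*Proof:* Choose all values of the maps independently and uniformly. Fix a level $j$, and put $q=2^{-j}$ and $q'=2^{-(k-j)}$. A vertex $x$ at level $j$ of butterfly $\beta$ reaches $z$ exactly when its first $j$ bits are those of $g_\beta(z)$. It is reached from $a$ exactly when its last $k-j$ bits are those of $f_\beta(a)$.

For $S\subseteq Z$ and $U\subseteq\{1,\dots,d\}\times\{0,1\}^j$, let $I(S,U)$ count the pairs $(z,\beta)$ such that $z\in S$ and $(\beta,\text{first }j\text{ bits of }g_\beta(z))\in U$. This is a sum of independent indicators with mean $q|S||U|$. By the Chernoff bound, such a sum exceeds $r$ with probability at most $2^{-r}$ whenever $r$ is at least six times its mean. Hence
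$$I(S,U)\le6q|S||U|+3\ell(|S|+|U|)\tag{4}$$
fails with probability at most $n^{-3(|S|+|U|)}$.

There are at most $n^{|S|+|U|}$ choices of sets of given sizes, and (4) is trivial when either set is empty. So (4) fails for some choice with probability at most $4/n^4$. The same holds for subsets of $A$ and the last $k-j$ bits, with $q'$ in place of $q$. Since $8(k+1)/n^4<1$, we can fix maps that satisfy both statements at every level.

Now take a set of $m$ cells, and consider the useful triples in it whose middle vertex is at level $j$. For $a\in A$, let $S_a$ contain the sinks $z$ for which $D[a,z]$ is in the set. Let $U_a$ contain the pairs (butterfly, first $j$ bits) of the level-$j$ vertices $x$ that are reached from $a$ and have $D[a,x]$ in the set. The number of triples starting at $a$ is $I(S_a,U_a)$. Also $\sum_a(|S_a|+|U_a|)\le m$.

Let $y=\sqrt{mq'/q}$. By (4), the sources with $|S_a|\le y$ contribute at most $6qym+3\ell m$ triples. At most $m/y$ sources remain. Count their triples sink by sink, using the statement for subsets of $A$. They contribute at most $6q'(m/y)m+3\ell m$.

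The total is $12m\sqrt{mqq'}+6\ell m$, and $qq'=d/n$. Summing over the $k+1$ levels proves the lemma. ■

*Proof of Theorem 4.2:* If a run has traffic $Q\ge C$, cut it into at most $2Q/C$ segments with at most $C$ loads each. At most $2C$ distinct cells are cached during a segment. If $Q<C$, the whole run caches at most $Q$ cells. In both cases, Lemma 4.5 shows that the run forms
$$O\big(Q\,\ell\,(\ell+\sqrt{Cd/n})\big)$$
distinct full paths.

By Claim 3, the expected number of distinct full paths formed is at least $n^2d/2$. Therefore
$$\mathbb EQ=\tilde\Omega\big(\min\{n^2d,\;n^2\sqrt{nd/C}\}\big).$$
A correct run also changes all $n^2$ cells $D[a,z]$, so $\mathbb EQ\ge n^2/2$. Since $n=\tilde\Omega(N)$ and $nd=\tilde\Omega(E)$, the theorem follows. ■

### 4.3. Optimality

**Theorem 4.3:** For $N\le E\le N^2$ and $C\ge c_0$, the worst-case expected traffic of APSP on directed graphs is
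$$\tilde\Theta\big(N^2+\min\{NE,\;N^2\sqrt{E/C}\}\big),$$
both for randomized min-plus programs with one-sided error and for randomized relaxation algorithms.

*Proof:* The lower bounds are Theorems 4.1 and 4.2. For the upper bounds, take $B=1$ in Section 3.

The algorithm of Figure 2 sorts only by indices. Its instructions therefore depend on the graph and the samples but not on the weights. By Theorems 3.1 and 3.2, it is a min-plus program with one-sided error and traffic $\tilde O(F)$.

To make it a relaxation algorithm, use $D[s,\cdot]$ as the row of $s$ in $G$ and $D[\cdot,s]$ as its row in the reverse graph. Read the edge weights from $D$, and omit all sorting, copying and initialization. Each cell is then at most the corresponding value in the original algorithm, and is still the length of a walk if it is finite. So correctness is preserved.

A sweep call of order $b$ still touches $O(b^2t)$ cells, and a base case performs at most $t$ relaxations. A call of FWR of order $b$ touches $O(b^2)$ cells. The traffic analysis therefore applies unchanged. ■

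## 5. Conclusion

Sparsity and cache reuse can be exploited together. A recursive sweep, a hierarchy of sampled sources and one small Floyd-Warshall computation solve APSP with traffic $\tilde O(F)$, without knowledge of the cache. When $N^2/E\le C\le E$, the traffic grows only as the square root of the number of edges. Neither min-plus programs with one-sided error nor adaptive relaxation algorithms can improve on it by more than a polylogarithmic factor in the worst case.

One of our lower bounds permits recomputation and the other permits adaptivity. We do not know whether an algorithm that uses both can do better. It also remains to remove the logarithmic gap, and to measure the recursive sweep on real machines.
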